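# Optimal Policies as Unique Fixed Points in Partially Observable Markov Decision Problems with Vector-valued Criteria

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Discounted Markov decision problems with several criteria have a long literature; see [5], [6], [14], [15]. Furukawa [5] described the optimal stationary policies on a countable state space through fixed points of a multi-valued operator. Ichikawa [8] considered a finite Markov chain with partial observation. His main theorem says that a stationary policy is optimal iff its cost is a minimal fixed point of such an operator $L_*$. Applying it requires a comparison with all other fixed points, which are functions on a simplex. Existence of an optimal policy and computation were left open in [8].

Particular optimal policies can be found by weighting the criteria [6], [10]. Set-valued Bellman equations, introduced by White [15], describe larger classes of policies than the stationary ones. Mifrani [9] showed that White's equations give the efficient returns of history-dependent policies and can fail for Markov policies. Recently Feinstein, Kováčová, Neufeld and Rudloff [4] characterized the value functions of randomized Markov policies on a finite state space as a greatest fixed point. Constraints imposed at all states or after all histories appear in [3], [7]. These results do not supply a recursive test of optimality in the sense of [8].

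In this paper we obtain such a test for almost all transition and signal probabilities. Outside one null set of models, the following holds for all costs, discount factors and stationary policies (Theorem 2.3). *A policy is optimal iff its cost is the unique fixed point of a truncated Bellman operator, iff successive approximation by finite sets converges to that cost, iff no history-dependent policy improves on it while being at least as good after every history.* The main step, Lemma 2.2, restricts the ways in which different histories can lead to the same distribution, for every initial distribution at once.

For every model we also show that each policy is dominated by an optimal one. Finally, Theorem 2.4 shows that the exceptional models cannot be included, and that on a set of models of positive measure no improvement scheme using measurable policies can reach an optimal policy from a certain constant one.

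**2. The model.** We use the setting of [8], with $N\ge2$ hidden states, signals $S=\{1,\dots,M\}$ and controls $U=\{1,\dots,K\}$. A *model* consists of stochastic $N\times N$ matrices $P^u$ and matrices $R^u_s=\operatorname{diag}\{r^u_{is}\}$, where $r^u_{is}\ge0$ and $\sum_s r^u_{is}=1$. Let $X$ be the simplex of probability row vectors and $\mathbf 1$ the column of ones.

We call $a=(u,s)$ a *letter* and put $A_a=P^uR^u_s$. The signal probability and the updated distribution are

$$\{s|x,u\}=xA_a\mathbf 1,\qquad x\cdot a=T(x|s,u)=\frac{xA_a}{xA_a\mathbf 1}.$$

If the denominator vanishes we put $x\cdot a=x$. For a word $w=a_1\cdots a_n$ of length $|w|=n$, write $A_w=A_{a_1}\cdots A_{a_n}$ and let $x\cdot w$ be the result of the $n$ successive updates.

Fix $0<\beta<1$ and $Q^u\in R^{N\times p}$. Let $\Delta=U^X$ be the set of stationary policies, with costs

$$C_\delta(x)=E_x\sum_{t\ge0}\beta^t x_tQ^{\delta(x_t)}.$$

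Inequalities are componentwise and, for functions, pointwise. We write $e(\Omega)$ for the set of minimal points of $\Omega\subset R^p$. If $\Omega$ is compact, each of its points lies above a point of $e(\Omega)$. Put $\iota=(1,\dots,1)\in R^p$ and $\kappa=\max|Q^u_{ik}|/(1-\beta)$.

For bounded $f:X\to R^p$ let

$$(L_uf)(x)=xQ^u+\beta\sum_s\{s|x,u\}f(T(x|s,u)),$$

$$(L_\delta f)(x)=(L_{\delta(x)}f)(x),\qquad (L_*f)(x)=e\big(\{(L_uf)(x):u\in U\}\big).$$

The operator $L_\delta$ is a monotone contraction with fixed point $C_\delta$. Hence

$$L_\delta g\le g\ \Longrightarrow\ C_\delta\le L_\delta g\le g. \tag{2.1}$$

**Definition 2.1** [8]. A policy $\delta_*\in\Delta$ is *optimal* if $\delta\in\Delta$ and $C_\delta\le C_{\delta_*}$ imply $C_\delta=C_{\delta_*}$. A bounded $f$ is a *fixed point* of $L_*$ if $f(x)\in(L_*f)(x)$ for all $x$. It is *minimal* if no other fixed point lies below it.

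Next we introduce history-dependent policies. A *plan* is a map $\sigma$ from finite strings of signals to $U$. Its continuation after a string $h$ is $\sigma_h(k)=\sigma(hk)$. Starting from $x$, it generates the distributions $x_\emptyset=x$, $x_{hs}=T(x_h|s,\sigma(h))$. Define $V_0=-\kappa\iota$ and

$$V_{n+1}(\sigma,x)=xQ^u+\beta\sum_s\{s|x,u\}V_n(\sigma_s,T(x|s,u)),\qquad u=\sigma(\emptyset). \tag{2.2}$$

Then $V_n$ increases to the expected discounted cost $V$ of the plan, and $0\le V-V_n\le2\kappa\beta^n\iota$. The function $V$ satisfies (2.2) without subscripts. The plans form a compact metrizable space in the product topology, and $V(\cdot,x)$ is continuous on it.

**Definition 2.2.** A bounded $f$ is *excessive* if $L_{\delta_0}f\le f$ for some $\delta_0\in\Delta$. A plan $\sigma$ is *below $f$ at $x$* if $V(\sigma_h,x_h)\le f(x_h)$ for every $h$. The set of costs $V(\sigma,x)$ of these plans is denoted by $W_f(x)$.

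Every $C_\delta$ is excessive, and so is the constant $\kappa\iota$. For a set-valued function $F$ define

$$(\Gamma_fF)(x)=\Big\{\xi=xQ^u+\beta\sum_s\{s|x,u\}\xi_s\ :\ u\in U,\ \xi_s\in F(T(x|s,u)),\ \xi\le f(x)\Big\}.$$

Our truncated Bellman operator is $(\Lambda_fF)(x)=e((\Gamma_fF)(x))$. By a *fixed point* of $\Lambda_f$ we mean a solution of $\Lambda_fF=F$ whose values are nonempty and uniformly bounded. The successive approximations are

$$F_0(x)=\{-\kappa\iota\},\qquad F_{n+1}=\Lambda_fF_n. \tag{2.3}$$

Each $F_n(x)$ is a finite set, computed from finitely many values of $f$.

**Definition 2.3.** A point $x$ is *free* if $x\cdot w\ne x\cdot w'$ for all distinct words $w,w'$, the empty word included. A model is *nonmerging* if all $A_a$ are nonsingular and for every $x\in X$ there is an integer $n(x)\ge1$ such that

$$x\cdot w\ne x\cdot w'\quad\text{whenever } |w|,|w'|\ge n(x)\text{ and } w,w' \text{ end in different letters.}$$

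Call a model *positive* if all entries of all $A_a$ are positive. Call it *separated* if, in addition, the $A_a$ are nonsingular and the compact sets $X\cdot a$ are pairwise disjoint. Separation is an open condition.

Separated models exist for all $N\ge2$, $M$ and $K$. Take $r^u_{1s}=2s/(M(M+1))$, $r^u_{is}=1/M$ for $i\ge2$, and $P^u=(1-\varepsilon)\mathbf 1\pi_u+\varepsilon I$, where $\pi_u\in X$ is proportional to $((M+1)^u,1,\dots,1)$. As $\varepsilon\downarrow0$, the set $X\cdot(u,s)$ shrinks to a point whose first two coordinates have ratio $2s(M+1)^{u-1}$, and these ratios are distinct.

**Definition 2.4.** A *family* is a real-analytic map from a connected open set $\Theta\subset R^\ell$ to the positive models, whose range contains a separated model. A parameter $\theta_0$, or its model, is *generic* if every polynomial with integer coefficients in the entries of the $A_a(\theta)$ that vanishes at $\theta_0$ vanishes throughout $\Theta$.

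Remark: The nongeneric parameters lie in countably many zero sets of nonzero analytic functions. They therefore form a null and meagre set, which is countable if $\ell=1$. All positive models, parametrized by their free entries, form a family. Thus almost every model is generic, and so is each positive model whose free entries are algebraically independent. The positive models with $R^u_s$ independent of $u$ form another family, as does the open segment joining any model to a separated one.

We need three lemmas on the motion of distributions.

**Lemma 2.1.** *In a generic model all $A_a$ are nonsingular and almost every $x\in X$ is free.*

Proof. In a separated model, $A_w$ and $A_{w'}$ are not proportional when $w\ne w'$. To see this, cancel the longest common suffix. If both remaining words are nonempty, they map $X$ into disjoint sets. Otherwise one matrix is the identity and the other is positive.

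Nonsingularity and nonproportionality are expressed by the nonvanishing of integer polynomials, so both hold in a generic model. If $x\cdot w=x\cdot w'$, then $x$ is a left eigenvector of the nonscalar matrix $A_wA_{w'}^{-1}$. Such points form a null subset of $X$, and there are countably many pairs of words. ∎

Lemma 2.1 is not sufficient for our purpose, since optimality can fail at a single point. The next lemma covers every $x$, however much the sets $X\cdot a$ overlap. Analytic dependence on parameters was used to separate products of positive matrices by Solomyak and Takahashi [13], following Hochman. The difficulty here is that $x$ may depend on the model in an arbitrary way. The cone in Step 3 is that of Rugh [11].

**Lemma 2.2.** *Every generic model is nonmerging.*

Proof. Suppose the assertion fails at a generic $\theta_0$. By Lemma 2.1 there are then $x\in X$ and words $w_n,w_n'$, ending in different letters and with both lengths tending to infinity, such that $x\cdot w_n=x\cdot w_n'$ at $\theta_0$.

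*Step 1. We extend these coincidences to all of $\Theta$ in a linear form.* Consider the following conditions on an unknown $N\times N$ matrix $G$:

$$A_{w_n}(\theta)^\top G\,A_{w_n'}(\theta)\ \text{ is symmetric},\qquad n=1,2,\dots \tag{2.4}$$

This is a homogeneous linear system in $N^2$ unknowns. At $\theta_0$ it has the solution $G_0=x^\top x$, because $xA_{w_n}$ and $xA_{w_n'}$ are proportional.

Let $r$ be the rank of the system at $\theta_0$. By genericity all minors of order $r+1$ vanish on $\Theta$. Choose a minor $d(\theta)$ of order $r$ with $d(\theta_0)\ne0$, taking $d=1$ if $r=0$. Give each unknown outside this minor its value in $G_0$ multiplied by $d(\theta)/d(\theta_0)$, and solve the $r$ equations of the minor by Cramer's rule. The denominator $d(\theta)$ cancels, so we obtain an analytic $G(\theta)$ on $\Theta$ with $G(\theta_0)=G_0$.

Where $d(\theta)\ne0$, the chosen equations span the system, so $G(\theta)$ satisfies (2.4). These parameters are dense. Hence $G(\theta)$ satisfies (2.4) on all of $\Theta$. Put

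$$b_w(\theta)=\frac{A_w\mathbf 1}{\mathbf 1^\top A_w\mathbf 1},\qquad \varphi_n(\theta)=b_{w_n}(\theta)^\top G(\theta)\,b_{w_n'}(\theta).$$

*Step 2. We show that $\varphi_n(\theta)\to0$ if $\theta$ is separated.* By Birkhoff's theorem [2], a positive matrix maps $X$ into a set of finite diameter for Hilbert's projective metric and contracts that metric by a factor less than one. Thus the Euclidean diameter of $X\cdot w$ tends to zero as $|w|\to\infty$.

The $i$th row of $A_w/(\mathbf 1^\top A_w\mathbf 1)$ is $(b_w)_i$ times a point of $X\cdot w$. Every subsequence therefore has a further subsequence along which the last letters $a\ne a'$ are constant, $b_{w_n}\to b$, $b_{w_n'}\to b'$, and

$$\frac{A_{w_n}}{\mathbf 1^\top A_{w_n}\mathbf 1}\to b\rho,\qquad \frac{A_{w_n'}}{\mathbf 1^\top A_{w_n'}\mathbf 1}\to b'\rho',\qquad \rho\in X\cdot a,\quad\rho'\in X\cdot a'.$$

By (2.4), the matrix $(b^\top Gb')\,\rho^\top\rho'$ is symmetric. Applying it and its transpose to $\mathbf 1$ gives $(b^\top Gb')(\rho-\rho')=0$. Separation gives $\rho\ne\rho'$, so $b^\top Gb'=0$. This proves $\varphi_n(\theta)\to0$.

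*Step 3. We show that $\varphi_n(\theta)\to0$ on all of $\Theta$.* Let

$$\mathcal K=\{z\in\mathbb C^N\setminus\{0\}:\operatorname{Re}(z_i\bar z_j)\ge0\text{ for all }i,j\}.$$

For $z\in\mathcal K$ we have $|\mathbf 1^\top z|\ge\|z\|_2$. If $A$ is real with all entries at least $m>0$, then

$$\operatorname{Re}\big((Az)_i\overline{(Az)_j}\big)=\sum_{k,l}A_{ik}A_{jl}\operatorname{Re}(z_k\bar z_l)\ge m^2\|z\|_2^2,\qquad z\in\mathcal K.$$

Hence every complex matrix sufficiently close to $A$ maps $\mathcal K$ into itself.

It follows that each $\theta_1\in\Theta$ is the centre of a complex ball $B$ on which $G$ and the $A_a$ extend holomorphically, $G$ is bounded, and all $A_a$ preserve $\mathcal K$. Since $\mathbf 1\in\mathcal K$, every $b_w$ is holomorphic on $B$ with norm at most one. So the $\varphi_n$ are holomorphic and uniformly bounded on $B$.

Let $O$ be the interior of $\{\theta\in\Theta:\varphi_n(\theta)\to0\}$. It is nonempty by Step 2. If $\theta_1$ lies in its closure, every locally uniform subsequential limit of $\varphi_n$ on $B$ vanishes on a nonempty open subset of $R^\ell$, and hence on $B$. By Montel's theorem $\varphi_n\to0$ on $B$, so $\theta_1\in O$. As $\Theta$ is connected, $O=\Theta$.

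*Step 4.* Let $m$ and $m'$ be the least and greatest entries of the matrices $A_a(\theta_0)$. For nonempty $w$ we have $A_w\mathbf 1=A_az$ with $z$ positive, so every entry of $b_w(\theta_0)$ is at least $m/(Nm')$. Therefore

$$\varphi_n(\theta_0)=(xb_{w_n})(xb_{w_n'})\ge\Big(\frac{m}{Nm'}\Big)^2,$$

which contradicts Step 3. ∎

**Lemma 2.3.** *In a nonmerging model, let $x\in X$ and $Z=\{x\cdot w:|w|\ge n(x)\}$. For each $y\in Z$ there is at most one letter $a$ such that $y\cdot a$ is not free.*

Proof. Every update is injective, so common suffixes can be cancelled. Definition 2.3 then gives

$$y\in Z,\quad y\cdot w=y\cdot w'\ \Longrightarrow\ \text{one of }w,w'\text{ is a suffix of the other.} \tag{2.5}$$

Suppose $y\cdot a$ is not free. By (2.5) at $y\cdot a$ and cancellation, $y\cdot az=y\cdot a$ for a nonempty word $z$. By (2.5) at $y$ we can write $az=z_aa$. The word $z_a$ is nonempty, begins with $a$, and satisfies $y\cdot z_a=y$.

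If $y\cdot a'$ is also not free, we obtain $z_{a'}$ in the same way. The words $z_az_{a'}$ and $z_{a'}z_a$ have the same length and both fix $y$. They are equal by (2.5), so $a=a'$. ∎

**Policy improvement.** We first show that any policy can be improved to an optimal one. The argument in [8] uses pointwise convergent subsequences in $\Delta$ (Lemma 2.2 there). These need not exist: let $\delta_n(x)$ be one plus the $n$th binary digit of the first coordinate of $x$. We use instead the standard compactness argument for efficient points.

**Theorem 2.1.** *In every model, for each $\delta_0\in\Delta$ there is an optimal $\delta_*$ with $C_{\delta_*}\le C_{\delta_0}$. The cost of every optimal policy is a fixed point of $L_*$.*

Proof. The space $\Delta$ is compact in the product topology. For fixed $x$, the vector $(L_\delta^n0)(x)$ depends on finitely many coordinates of $\delta$ and converges to $C_\delta(x)$ uniformly in $\delta$. So $\delta\mapsto C_\delta(x)$ is continuous, and the sets $\{\delta':C_{\delta'}\le C_\delta\}$ are nonempty and closed. For a chain of cost functions these sets are nested and thus have a common point. Zorn's lemma gives the first assertion.

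Let $f$ be the cost of an optimal $\delta_*$, and suppose $(L_uf)(x)\le f(x)$. Let $\delta$ equal $u$ at $x$ and $\delta_*$ elsewhere. By (2.1), $C_\delta\le L_\delta f\le f$, and optimality forces equality. So $(L_uf)(x)=f(x)$. As $f=L_{\delta_*}f$, this proves $f(x)\in(L_*f)(x)$. ∎

The next lemma converts a plan into a stationary policy.

**Lemma 2.4.** *Let $f$ be excessive, let $\sigma$ be below $f$ at $x$, and put $v(h)=V(\sigma_h,x_h)$. Suppose $H$ is a set of strings such that $v(h)=f(x_h)$ for $h\notin H$, and $v(h)=v(k)$ whenever $h,k\in H$ and $x_h=x_k$. Then some $\delta\in\Delta$ satisfies $C_\delta\le f$ and $C_\delta(x)\le V(\sigma,x)$. If $H$ contains all strings, the last inequality is an equality.*

Proof. Let $L_{\delta_0}f\le f$ and $E=\{x_h:h\in H\}$. For $y\in E$ choose $h\in H$ with $x_h=y$, and put $\delta(y)=\sigma(h)$ and $g(y)=v(h)$. Outside $E$ put $\delta=\delta_0$ and $g=f$.

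Then $g\le f$, and $g(x_k)\le v(k)$ for every string $k$. On $E$ the recursion for $V$ gives $L_\delta g\le g$. Outside $E$ we have $L_\delta g\le L_{\delta_0}f\le f=g$. Thus $C_\delta\le g$ by (2.1).

If $H$ contains all strings, then $E$ is invariant under $\delta$ and $L_\delta g=g$ on $E$. Hence $C_\delta=g$ on $E$. ∎

We now relate $W_f$ to $\Lambda_f$. The method is the self-generation argument of Abreu, Pearce and Stacchetti [1]; compare [4], [15].

**Lemma 2.5.** *Let $f$ be excessive.*

*(i) $W_f(x)$ is nonempty and compact, and contains $C_\delta(x)$ whenever $C_\delta\le f$.*

*(ii) $x\mapsto e(W_f(x))$ is a fixed point of $\Lambda_f$, and every fixed point $F$ satisfies $F(x)\subset W_f(x)$ for all $x$.*

*(iii) For every $n$, each point of $W_f(x)$ lies above a point of $F_n(x)$. If $\xi_j\in F_{n_j}(x)$, $n_j\to\infty$ and $\xi_j\to\xi$, then $\xi\in W_f(x)$.*

Proof. (i) The plans below $f$ at $x$ form a closed set. It contains the plan induced by any $\delta$ with $C_\delta\le f$, and such a $\delta$ exists by (2.1).

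(ii) The continuations $\sigma_s$ of a plan can be chosen independently, so $W_f=\Gamma_fW_f$. Let $F$ be compact-valued and write $eF$ for $x\mapsto e(F(x))$. Every point of $(\Gamma_fF)(x)$ lies above a point of its subset $(\Gamma_f(eF))(x)$. Therefore

$$\Lambda_f(eF)=\Lambda_fF. \tag{2.6}$$

Taking $F=W_f$ proves the first assertion.

Let $F$ be a fixed point and $\xi_\emptyset\in F(x)$. Since $F\subset\Gamma_fF$, we can choose $\sigma(h)$ and $\xi_{hs}\in F(x_{hs})$ recursively so that

$$\xi_h=x_hQ^{\sigma(h)}+\beta\sum_s\{s|x_h,\sigma(h)\}\xi_{hs}\le f(x_h).$$

The number $\sup_h\|\xi_h-V(\sigma_h,x_h)\|$ is finite and at most $\beta$ times itself, so it is zero. Thus $\xi_\emptyset\in W_f(x)$.

(iii) Let $\Sigma_n(x)$ be the set of plans with $V_{n-|h|}(\sigma_h,x_h)\le f(x_h)$ for all $|h|<n$. Induction and (2.6) give

$$(\Gamma_f^nF_0)(x)=\{V_n(\sigma,x):\sigma\in\Sigma_n(x)\},\qquad F_n=e(\Gamma_f^nF_0).$$

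Since $V_n\le V$, every plan below $f$ at $x$ belongs to $\Sigma_n(x)$, and the first assertion follows.

For the second, write $\xi_j=V_{n_j}(\sigma^j,x)$ with $\sigma^j\in\Sigma_{n_j}(x)$, and pass to a subsequence with $\sigma^j\to\sigma$. For fixed $h$ and large $j$, the plans $\sigma^j$ and $\sigma$ generate the same $x_h$, and $V_{n_j-|h|}(\sigma^j_h,x_h)\to V(\sigma_h,x_h)$. So $\sigma$ is below $f$ at $x$ and $V(\sigma,x)=\xi$. ∎

**Theorem 2.2.** *If $f$ is excessive and $x$ is free, then*

$$W_f(x)=\{C_\delta(x):\delta\in\Delta,\ C_\delta\le f\}.$$

*Every minimal point of this set is the cost at $x$ of an optimal policy $\delta_*$ with $C_{\delta_*}\le f$, and is a limit of points $\xi_n\in F_n(x)$.*

Proof. For any plan the points $x_h$ are distinct. The equality therefore follows from Lemma 2.4, with $H$ the set of all strings, and Lemma 2.5(i).

Let $\xi=C_\delta(x)$ be minimal, where $C_\delta\le f$. Theorem 2.1 gives an optimal $\delta_*$ with $C_{\delta_*}\le C_\delta$, and minimality gives $C_{\delta_*}(x)=\xi$. Choose $\xi_n\in F_n(x)$ with $\xi_n\le\xi$. This sequence is bounded, and by Lemma 2.5(iii) its only limit point is $\xi$. ∎

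For $f=\kappa\iota$ the truncation has no effect and (2.3) is White's recursion. In a generic model it therefore approximates every efficient cost of stationary policies, from almost every initial distribution.

**Characterization of an optimal policy.** We come to the main result. The equivalence of (a) and (b) below is Theorem 2.3 of [8].

**Theorem 2.3.** *Let $\delta_*\in\Delta$ and $f=C_{\delta_*}$. Consider the following statements.*

*(a) $\delta_*$ is optimal.*

*(b) $f$ is a minimal fixed point of $L_*$.*

*(c) For every $x$, every plan below $f$ at $x$ has cost $f(x)$.*

*(d) $x\mapsto\{f(x)\}$ is the unique fixed point of $\Lambda_f$.*

*(e) For every $x$, the sets (2.3) satisfy $\max_{\xi\in F_n(x)}\|\xi-f(x)\|\to0$.*

*In every model (a) and (b) are equivalent, while (c), (d), (e) are equivalent and imply (a). In a nonmerging model all five are equivalent. In particular, in each generic model of any family, and hence in almost every model, they are equivalent for all $p$, $Q^u$, $\beta$ and $\delta_*$.*

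Proof. Every fixed point $g$ of $L_*$ satisfies $g=L_\delta g$ for some $\delta$, so $g=C_\delta$. Together with Theorem 2.1 this shows that (a) implies (b). Conversely, Theorem 2.1 gives an optimal policy whose cost is a fixed point below $f$. Under (b) this cost equals $f$, so (a) holds.

Statement (c) says that $W_f(x)=\{f(x)\}$ for all $x$. It implies (a), (d) and (e) by parts (i), (ii) and (iii) of Lemma 2.5 respectively. For the converses, let $\xi\in W_f(x)$, so that $\xi\le f(x)$. Under (d) we have $e(W_f(x))=\{f(x)\}$, whence $\xi\ge f(x)$. Under (e) there are $\xi_n\in F_n(x)$ with $\xi\ge\xi_n\to f(x)$. So either statement implies (c).

It remains to derive (c) from (a) in a nonmerging model. Let $\sigma$ be below $f$ at $x$, and put

$$\gamma(h)=f(x_h)-V(\sigma_h,x_h)\ge0.$$

Call $h$ *active* if $\gamma(h)\ne0$, and suppose the empty string is active. With $u=\sigma(h)$ we have

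$$\gamma(h)=f(x_h)-(L_uf)(x_h)+\beta\sum_s\{s|x_h,u\}\gamma(hs). \tag{2.7}$$

Active strings have two properties. First, every active $h$ has an active successor $hs$. Otherwise (2.7) would show that $(L_uf)(x_h)$ lies below $f(x_h)$ and differs from it, although $f$ is a fixed point of $L_*$. Second, $x_h$ is not free when $h$ is active. Otherwise Theorem 2.2 at $x_h$ would give $\delta$ with $C_\delta\le f$ and $C_\delta(x_h)\ne f(x_h)$, contrary to (a).

By the first property there is an active string of length at least $n(x)$. Restart the plan from that string, keeping the same notation. The empty string is still active, and now every $x_h$ satisfies the conclusion of Lemma 2.3.

If $h$ and $hs$ are active, then $(\sigma(h),s)$ is the only letter taking $x_h$ to a point that is not free. Thus an active $h$ has exactly one active successor $hs$, and both $s$ and $\sigma(h)$ are determined by $x_h$.

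Let $h,k$ be active with $x_h=x_k$. Then $\sigma(h)=\sigma(k)$, their active successors are $hs,ks$ with the same $s$, and $x_{hs}=x_{ks}$. By (2.7),

$$\|\gamma(h)-\gamma(k)\|\le\beta\,\|\gamma(hs)-\gamma(ks)\|.$$

Since $\gamma$ is bounded, iteration gives $\gamma(h)=\gamma(k)$. Lemma 2.4 now applies with $H$ the set of active strings. It gives $\delta\in\Delta$ with $C_\delta\le f$ and $C_\delta(x)\le f(x)-\gamma(\emptyset)$, contrary to (a).

The last assertion follows from Lemma 2.2, as genericity involves only $P^u$ and $R^u_s$. ∎

We next show that some restriction on the model is necessary in Theorem 2.3, and that the policy in Theorem 2.1 cannot always be chosen measurable. The second fact comes from a parity obstruction of the kind used by Simon [12] for Bayesian games.

**Theorem 2.4.** *Let $N=M=p=2$ and $K=3$. For each $\beta$ there are costs $Q^u$ such that, in every model, the policy $\delta_0\equiv3$ has cost $0$, this cost is a fixed point of $L_*$, and (c) fails for $\delta_0$. Moreover:*

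*(i) There is a positive model in which $\delta_0$ is optimal.*

*(ii) For almost every model in a nonempty open set, $\delta_0$ is not optimal, and for every optimal $\delta$ with $C_\delta\le0$ neither $\delta$ nor $C_\delta$ is Lebesgue measurable.*

Proof. Choose $0<c<\beta$ so close to $\beta$ that

$$\beta\mu\,\frac{3+2\beta}{5}<c,\qquad\text{where }\mu=\frac{1-c}{1-\beta}. \tag{2.8}$$

Let both rows of $Q^1,Q^2,Q^3$ be $(-1,c)$, $(c,-1)$, $(0,0)$ respectively. These vectors are pairwise incomparable, so $0$ is a fixed point of $L_*$. The plan alternating controls 1 and 2 has continuation costs

$$\frac{(\beta c-1,\ c-\beta)}{1-\beta^2}\quad\text{and}\quad\frac{(c-\beta,\ \beta c-1)}{1-\beta^2}.$$

All their components are negative, so (c) fails.

(i) Let all transition and signal probabilities be $1/2$. Every update leads to $\bar x=(1/2,1/2)$. If $C_\delta\le0$, then $C_\delta(\bar x)=\bar xQ^{\delta(\bar x)}/(1-\beta)$ forces $\delta(\bar x)=3$. Then $C_\delta(x)=xQ^{\delta(x)}$ forces $\delta\equiv3$.

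(ii) Identify $X$ with $[-1,1]$ through $t=x_1-x_2$. Begin with the model in which each $P^u$ has diagonal entries $7/8$ and $r^u_{11}=r^u_{22}=11/20$. The updates $T^u_s=T(\cdot|s,u)$ are

$$T^u_1(t)=\frac{30t+4}{40+3t},\qquad T^u_2(t)=\frac{30t-4}{40-3t}.$$

They satisfy $0<(T^u_s)'<9/10$ on $X$ and

$$T^u_1(-\tfrac14)<0<T^u_2(\tfrac14),\qquad T^u_1(\tfrac14)>\tfrac14,\qquad T^u_2(-\tfrac14)<-\tfrac14.$$

Also $\{s|x,u\}>2/5$. These inequalities persist on an open set of positive models. Fix a generic model in this set. With $J=[-1/4,1/4]$ we have

$$J\subset T^u_1(J)\cup T^u_2(J),\qquad u\in U. \tag{2.9}$$

Suppose $C_\delta\le0$. Put $g=-C_\delta$ and $D_u=\{x:\delta(x)=u\}$. Since $g_1+g_2\le\mu$, both components lie in $[0,\mu]$. Outside $D_2$ we have $g_2\le\beta\mu$. If some $x\in D_1$ had a successor $T^1_s(x)$ outside $D_2$, then (2.8) would give

$$g_2(x)\le-c+\beta\big(\tfrac25\beta\mu+\tfrac35\mu\big)<0.$$

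This is impossible. By symmetry, for both signals $s$,

$$T^1_s(D_1)\subset D_2,\qquad T^2_s(D_2)\subset D_1. \tag{2.10}$$

Assume now that $\delta$ is measurable. We show that $D_1$ and $D_2$ are null by the classical density argument of Knopp. As they are disjoint, one of them, say $D_1$, omits a subset of $J$ of positive measure. Take a point $t\in J$ at which $D_1$ has density zero.

By (2.9), for each $n$ there is a composition $\Phi_n$ of $n$ maps of the form $T^2_{s'}\circ T^1_s$ with $t\in\Phi_n(J)$. The intervals $\Phi_n(X)$ contain $t$ and their lengths tend to zero. By (2.10), $\Phi_n(D_1)\subset D_1$. The updates are uniform contractions and the functions $\log(T^u_s)'$ are Lipschitz, so $\sup\Phi_n'/\inf\Phi_n'$ is bounded by a constant $b$. Writing $|\cdot|$ for Lebesgue measure, we get

$$\frac{|D_1|}{|X|}\le b\,\frac{|D_1\cap\Phi_n(X)|}{|\Phi_n(X)|}\to0.$$

Thus $D_1$ is null, and so is $D_2$ by (2.10).

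Preimages of null sets under the updates are null. By Lemma 2.1 we can therefore choose a free $x$ such that no $x\cdot w$ lies in $D_1\cup D_2$. Then $C_\delta(x\cdot w)=0$ for all $w$, so the alternating plan is below $C_\delta$ at $x$, and its cost is negative. By Theorem 2.2, $\delta$ is not optimal. This applies in particular to $\delta_0$.

Finally, suppose $\delta$ is optimal and $C_\delta\le0$ is measurable. Choosing at each $x$ the least $u$ with $(L_uC_\delta)(x)=C_\delta(x)$ gives a measurable policy with the same cost. That policy is optimal, which we have just excluded. ∎

**Final remarks.** In the models of Theorem 2.4(ii) the one-step improvement of [8] never leaves $\delta_0$. Since pointwise limits of measurable functions are measurable, no sequence of measurable policies has costs decreasing from $C_{\delta_0}$ to an optimal cost. The recursion (2.3) still detects that $\delta_0$ is not optimal, and by Theorem 2.2 it approximates every efficient improvement at almost every point.

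Condition (e) is a limiting test, and we have not proved a rate of convergence or a finite stopping rule. Nor does Lemma 2.2 decide whether a given model with rational entries is nonmerging when it is not separated. These questions remain open here.
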